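# The Divergence of Kernel Quantile Regression Along Its Entire Path: Linearly Many Expected Jumps for Sobolev Penalties, Regular Designs and Light Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Liu, and Zhu (2007) proved that the divergence of kernel quantile regression (KQR) equals the number of interpolated observations, provided that the regularization parameter is fixed and is not an event point of the solution path. We extend their theorem to the whole path. For sample size $n$ and quantile level $\tau$, with $n\tau$ not an integer, we obtain three results. (1) The formula remains true almost everywhere, as an approximate derivative, at an event point selected from the data. (2) For independent responses with positive densities, the expected number of jumps of the divergence has an exact formula. (3) For integer-order Sobolev penalties on a cube, this number is of exact order $n$. The third result assumes a quasi-uniform design, a Hölder quantile function, and a hazard condition satisfied by normal and double exponential errors. In that setting it proves the linear step count observed empirically for the path algorithm.

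## 1. INTRODUCTION

Given data $(x_1,y_1),\dots,(x_n,y_n)$ with $x_i\in\mathbb R^p$, KQR estimates the conditional $\tau$-quantile by solving
$$\min_f\ \sum_{i=1}^n\rho_\tau(y_i-f(x_i))+\frac\lambda2J(f).\tag{1}$$
Here $\rho_\tau(t)=t(\tau-1\{t<0\})$ is the check function of Koenker and Bassett (1978). The penalty $J(f)$ is the least value of $\|g\|^2_{\mathcal H_K}$ over decompositions $f=\beta_0+g$, where $\mathcal H_K$ is a reproducing kernel Hilbert space. The solution $\hat f_\lambda$ interpolates a set $\mathcal E_\lambda$ of observations, called the elbow, which changes at certain *event points* as $\lambda$ varies.

Theorem 1 of Li, Liu, and Zhu (2007) states that
$$\sum_{i=1}^n\frac{\partial\hat f_\lambda(x_i)}{\partial y_i}=|\mathcal E_\lambda|\tag{2}$$
when $\lambda$ is fixed and is not an event point. The excluded points matter for two reasons. First, the selection criteria SIC and GACV built on (2) have their local minima only there, short of full interpolation. Second, their number determines the cost of the path algorithm. Li et al. reported from experience that this number is a small multiple of $n$, as Hastie, Rosset, Tibshirani, and Zhu (2004) had for the support vector machine.

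Such statements fail in the worst case for the support vector machine (Gärtner, Jaggi, and Maria 2012) and the lasso (Mairal and Yu 2012). Li and Singer (2018) proved a high-probability bound of order $n^{1.1}(d/\sigma)^6$ for the lasso when its $n\times d$ design receives a Gaussian perturbation of size $\sigma$. That model does not cover a given kernel matrix. Portnoy (1991) obtained $O_p(n\log n)$ breakpoints in $\tau$ for linear quantile regression in fixed dimension. Linear counts are known for paths whose events are never reversed, such as the one-dimensional fused lasso (Tibshirani and Taylor 2011). We know of no earlier linear bound for (1).

Our results, for noninteger $n\tau$, are the following.

- Formula (2) holds almost everywhere at a data-selected event point, for the approximate derivative that includes the dependence of $\lambda$ on $y$.
- For independent responses with positive densities, the expected number of jumps of the divergence equals the expected length of the fitted path in a hazard metric.
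- Under Assumptions A–C of Section 3 (Sobolev penalty, quasi-uniform design, Hölder quantile and light tails), the expected number of jumps on $0<\lambda<\infty$ is between $n-1$ and $Cn$. From the rate-optimal $\lambda$ down to the scale of the design spacing, a sufficiently long window of fixed logarithmic length contains on average of order $(n\,\mathbb E|\mathcal E_\lambda|)^{1/2}$ jumps.

The last is the main result. As an illustration, take the cubic spline kernel, equispaced inputs, normal errors and a twice continuously differentiable quantile function. Near the rate-optimal $\lambda$, the expected divergence is of order $n^{1/5}$. Yet it jumps of order $n^{3/5}$ times while $\lambda$ changes by a constant factor. Thus nearly all of these jumps cancel, and the linear total is not a consequence of monotonicity.

Section 2 treats arbitrary kernels, Section 3 gives the sharp orders, and Section 4 concludes. Proofs are in the Appendix.

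## 2. THE DIVERGENCE ALONG THE PATH

### 2.1 Problem Setup

Let $n\ge2$ and let the kernel matrix be positive definite. **Except in Corollary 1, $n\tau$ is not an integer.** Write $f_i=f(x_i)$, and let $J(\cdot,\cdot)$ be the bilinear form of $J$. The optimality conditions for (1) are
$$\lambda J(\hat f,u)=\sum_i\theta_iu_i\ \text{ for all }u,\qquad\theta_i\in\partial\rho_\tau(y_i-\hat f_i).\tag{3}$$
Define the symmetric matrix $Q$ by $z^\top Qz=\min\{J(f):f_i=z_i\text{ for all }i\}$, and identify a vector with its minimizing interpolant. The null space of $Q$ consists of the constants, and $\theta=\lambda Q\hat f$.

Call $i$ *free* if $\tau-1<\theta_i<\tau$, and *tied* if it is in the elbow but is not free. An event point is a $\lambda$ at which $\theta(\cdot)$ is not locally affine. Let $N(A)$ count the event points in $A$, and put $N=N((0,\infty))$.

**Lemma 1.** The solution is unique and continuous in $(\lambda,y)$. For $y$ outside a finite union of hyperplanes, the event points are finite in number and are exactly the values of $\lambda$ with a tied index. At each of them one index is tied, and $|\mathcal E_\lambda|$ jumps by one. The elbow is constant between event points. Its size is $1$ for large $\lambda$ and $n$ for small $\lambda$.

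Thus $N$ is the total variation of $\lambda\mapsto|\mathcal E_\lambda|$.

Between events, put $v=-\lambda\,\partial\hat f/\partial\lambda$. The proof of Lemma 1 also gives
$$v_i=0\quad(i\in\mathcal E),\qquad\sum_i\theta_iv_i=\lambda J(v)\le\lambda J(\hat f),\tag{4}$$
with $J(v)>0$ when $|\mathcal E|<n$. The sum in (4) is the derivative of the training loss in $\log\lambda$. Hence SIC and GACV, which increase strictly with the loss for fixed $|\mathcal E|<n$, have no local minimum between events.

### 2.2 The Divergence Formula and Its Jumps

Suppose that $y_i$ has distribution function $F_i$ and density $q_i$. For $i\notin\mathcal E$, define the hazard
$$\kappa_i=\begin{cases}q_i(\hat f_i)/\{1-F_i(\hat f_i)\}&\text{if }y_i>\hat f_i,\\ q_i(\hat f_i)/F_i(\hat f_i)&\text{if }y_i<\hat f_i.\end{cases}$$

**Theorem 1.**

(a) Let $\hat\lambda(y)$ be measurable, and suppose that its value is always an event point of $y$ or a member of a fixed countable set. Then $y\mapsto\hat f_{\hat\lambda(y)}$ is approximately differentiable almost everywhere, and its divergence is $|\mathcal E_{\hat\lambda(y)}|$.

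(b) If the $y_i$ are independent with positive densities, then for every Borel set $A$,
$$\mathbb EN(A)=\int_A\iota(\lambda)\frac{d\lambda}\lambda,\qquad\iota(\lambda)=\mathbb E\sum_{i\notin\mathcal E_\lambda}\kappa_i|v_i|.\tag{5}$$

An approximate derivative is a derivative along a set of Lebesgue density one. It agrees with the ordinary derivative when that exists. A constant $\hat\lambda$ gives (2). For a discontinuous rule, the divergence need not be unbiased for the covariance degrees of freedom.

Part (a) parallels the treatment of lasso transition points by Zou, Hastie, and Tibshirani (2007). Part (b) is a formula of Rice type (Azaïs and Wschebor 2009), proved by summing over interpolated sets as in Koenker and Bassett (1978).

For example, take $n=2$, $\tau<1/2$ and a common distribution $F$. The fitted value of the larger observation moves from $y_{(1)}$ to $y_{(2)}$. Then (5) gives $\mathbb EN=\mathbb E\log[\{1-F(y_{(1)})\}/\{1-F(y_{(2)})\}]=1$, as it must.

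## 3. ASYMPTOTIC THEORY

Let $\Omega=[0,1]^p$ and $a=n^{-1/p}$, and fix $\tau\in(0,1)$ and an integer $m>p/2$. Positive constants $c,C$ may change from line to line. They depend only on $p,m,\tau$ and the constants in the following assumptions. We take $n$ sufficiently large.

- **Assumption A.** The function space is the Sobolev space $H^m(\Omega)$. Either $J(f)=\sum_{1\le|\gamma|\le m}\int_\Omega(\partial^\gamma f)^2$, or $p=1$, $m=2$ and $J(f)=\{f(1)-f(0)\}^2+\int_0^1f''^2$.
- **Assumption B.** The design points lie in $\Omega$ and are at least $ca$ apart. Every point of $\Omega$ is within $Ca$ of one of them.
- **Assumption C.** The $y_i$ are independent with positive densities, and $\omega_i=\log\{F_i/(1-F_i)\}$ satisfies $c\le\omega_i'(t)\le C(1+|t|)$. Moreover, $F_i(f^*(x_i))=\tau$ for a function $f^*$ whose Hölder norm of some order $s\in(0,m]$ is at most $C$.

The second penalty in Assumption A is that of the one-dimensional spline kernel used by Li et al. Assumption C covers normal, double exponential, logistic and finite normal mixture errors, with scales varying in a compact subset of $(0,\infty)$. It implies that $\mathbb Ee^{c|y_i|}\le C$, that $q_i\le C$, and that the $q_i$ are uniformly bounded below on compact sets.

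Define the bandwidth $h$ by $\lambda=nh^{2m}$. Put
$$\bar h=\max(h,a),\qquad\tau_0=\min(\tau,1-\tau),\qquad\chi(t)=\sqrt{1+t^2}-1,$$
and $B(x,r)=\Omega\cap(x+[-r,r]^p)$. A sum over a region runs over the design points in it.

By (5), we must bound $v$. This function vanishes on the elbow and has controlled roughness, so the task is to exclude large holes in the elbow. Lemma 2 keeps the fit locally within the range of the data. Lemma 3, the key step, bounds the probability of a hole. Lemma 4 controls the roughness.

**Lemma 2.** For each $Z$ there are $M$ and $C_1$ with the following property. Suppose that $\lambda J(f,u)=\sum_i\vartheta_iu_i$ for all $u$, where $\vartheta_if_i\le z_i-\tau_0|f_i|$ and $z_i\ge0$. Let $x\in\Omega$, let $r\in[C_1\bar h,1]$ be dyadic, and suppose that
$$\sum_{B(x,r')}z_i\le Zn(r')^p\quad\text{for all dyadic }r'\in[r,1].\tag{6}$$
Then
$$\lambda\int_{B(x,r)}|\nabla^mf|^2+\sum_{B(x,r)}|f_i|\le Mnr^p.$$

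**Lemma 3.** For $h\le1$ and each dyadic cube $B\subset\Omega$ of side $r$,
$$\Pr(x_i\notin B\text{ for all }i\in\mathcal E_\lambda)\le C\exp\{-c(r/\bar h)^p\}.$$

**Lemma 4.** Let $U_i=2F_i(y_i)-1$ and $\Psi(h)=\mathbb E\sum_iU_i\hat f_i$. Then $\Psi(h)=\mathbb E\sum_{i\in\mathcal E}1/\omega_i'(y_i)$. For $a\le h\le1$,
$$\mathbb E\Big\{\lambda J(\hat f)+\sum_i\chi(\hat f_i-f_i^*)+|\mathcal E|\Big\}+\Psi(h)\le C(nh^{2s}+h^{-p}).$$

The iteration behind Lemma 2 follows an idea from large-scale elliptic regularity (Avellaneda and Lin 1987; Armstrong and Smart 2016). The estimation rate in Lemma 4 is the classical one; see Kalogridis (2026) for recent results of that kind.

**Theorem 2.** Suppose that Assumptions A–C hold.

(a) Almost surely $N\ge n-1$, and $\mathbb EN\le Cn$.

(b) The intensity in (5) satisfies
$$\iota(\lambda)\le C\begin{cases}nh^{-2m},&h\ge1,\\ nh^s+(nh^{-p})^{1/2},&a\le h\le1,\\ n(h/a)^m,&h\le a.\end{cases}$$

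(c) There are constants $T>1$ and $C_*$ such that, uniformly over $C_*a\le h\le n^{-1/(2s+p)}$,
$$\mathbb E|\mathcal E_\lambda|\asymp h^{-p},\qquad\mathbb EN([\lambda/T,\lambda])\asymp\big(n\,\mathbb E|\mathcal E_\lambda|\big)^{1/2}.$$

**Corollary 1.** Under Assumptions A–C, $\mathbb EN\le Cn$ also when $n\tau$ is an integer.

The algorithm of Li et al. (2007, sec. 2.4) uses $O(n^2)$ arithmetic operations per event, given the kernel matrix. Under the conditions of Theorem 2, its expected cost for the entire path is therefore $O(n^3)$, the order of one Gaussian elimination on that matrix.

## 4. CONCLUSION

The divergence formula extends to selected event points, and its expected total variation is a path length. Under Assumptions A–C this variation is of exact order $n$, with no logarithmic factor, no lower cutoff on $\lambda$, and no perturbation of the kernel or the loss.

Theorem 1 applies to every positive definite kernel matrix. Theorem 2 does not cover the radial basis kernel, independently sampled designs, or polynomial tails. In particular, independent sampling creates tight clusters of inputs, which would need a separate argument near interpolation.

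## APPENDIX: PROOFS

### Proof of Lemma 1

Taking $u=1$ in (3) gives $\sum_i\theta_i=0$. Since $n\tau$ is not an integer, some index is free. Two minimizers have the same $Q\hat f$, so they have the same $\theta$ and differ by a constant. Both interpolate a free observation, so they coincide. Uniqueness and local boundedness give continuity.

A *pattern* $\pi$ consists of a nonempty set $G$ and values $\theta_i\in\{\tau-1,\tau\}$ for $i\notin G$. The matrix $Q_{G^cG^c}$ is positive definite. Hence the equations $f_G=y_G$ and $\lambda(Qf)_{G^c}=\theta_{G^c}$ have the unique solution
$$f^\pi=\Pi y_G+w/\lambda,\qquad w_G=0,\quad Q_{G^cG^c}w_{G^c}=\theta_{G^c},\tag{A.1}$$
where $\Pi$ and $w$ depend only on $\pi$. The fit equals $f^\pi$ for its own pattern, in which $G$ is the free set. A tie at $j$ then requires
$$y_j-(\Pi y_G)_j=w_j/\lambda.\tag{A.2}$$
If $w_j=0$, this puts $y$ in a hyperplane. Two simultaneous ties with nonzero $w_j,w_k$ also do so, after eliminating $\lambda$. Discard all these hyperplanes, together with those of the form $y_i=y_j$. Ties now occur singly and at finitely many $\lambda$. Away from them the pattern is locally constant, and $\theta=\lambda Qf^\pi$ is affine.

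Consider a tie with $\theta_j=\tau$; the other case is symmetric. The residual $y_j-f_j^\pi$ changes sign there. On the side where it is positive, $f^\pi$ satisfies (3), and $j$ is off the elbow. On the other side, continuity preserves the status of all other indices, and $\theta_j=\tau$ would force $\hat f=f^\pi$, contradicting (3). So $j$ is free there. Thus $\theta_j$ has a kink and $|\mathcal E|$ jumps by one.

As $\lambda\to\infty$, $J(\hat f)\to0$, so only one of the distinct responses can be interpolated. For small $\lambda$, $\hat f=y$ satisfies (3).

Finally, $v=w/\lambda$, and (A.1) gives $\theta^\top v=\lambda J(v)$, which is positive if $G^c\ne\emptyset$. By (3), $J(v)=J(\hat f,v)$, and Cauchy–Schwarz gives (4). ∎

### Proof of Theorem 1

(a) Up to a null set, $\mathbb R^n$ splits into countably many measurable sets of two types.

On a set of the first type, $\hat\lambda$ and $\pi$ are constant and there is no tie. The fit is the affine map (A.1).

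On a set of the second type, $\pi$ and the tied index $j$ are constant. By (A.2), the fit is the linear map
$$\Pi y_G+w\{y_j-(\Pi y_G)_j\}/w_j.$$

In both cases, the $i$th component of the map is $y_i$ when $i\in\mathcal E$, and does not involve $y_i$ otherwise. Its derivative therefore has trace $|\mathcal E|$. Almost every point of each set is a density point, which proves (a).

(b) Fix $\pi$, an index $j\notin G$, and all responses except $y_j$. Let $\Gamma$ be the set of $\lambda$ at which $(\lambda Qf^\pi)_i\in(\tau-1,\tau)$ for $i\in G$ and the residuals outside $G\cup\{j\}$ have the strict signs prescribed by $\pi$. Neither $\Gamma$ nor $f^\pi$ depends on $y_j$.

An event of type $(\pi,j)$ occurs in $A$ exactly when $y_j=f_j^\pi(\lambda)$ for some $\lambda\in A\cap\Gamma$. The function $f^\pi_j$ is strictly monotone or constant. So the conditional expected number of these events is
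$$\int_{A\cap\Gamma}q_j(f_j^\pi)\,\frac{|w_j|}\lambda\,\frac{d\lambda}\lambda.$$
For fixed $\lambda$, the fit has pattern $\pi$ and no tie exactly when $\lambda\in\Gamma$ and $y_j$ is on the prescribed side of $f_j^\pi$. The probability of that side is the denominator of $\kappa_j$. Thus the integrand with respect to $d\lambda/\lambda$ is the conditional expectation of $\kappa_j|v_j|1\{\text{the pattern is }\pi\}$. Take expectations and sum over $\pi$ and $j$. ∎

### Sampling Inequalities

Let $D\subset\Omega$ be a box with sides in $[r,2r]$. By Assumption B, it contains $\asymp nr^p$ design points if $r\ge C_0a$, for a large constant $C_0$. In a partition, boundary points are assigned to one box only. Let $\mu_D(u)$ be the average of $|u_i|$ over $D$, and put
$$\alpha_{D,j}(u)=r^j\Big(r^{-p}\int_D|\nabla^ju|^2\Big)^{1/2},\qquad\alpha_D=\alpha_{D,m},\qquad\beta_D=\sum_{j<m}\alpha_{D,j}.$$
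The following inequalities are of a standard kind (Narcowich, Ward, and Wendland 2005).

**Lemma A.1.**

(i) If $r\ge C_0a$, then $\sup_D|u|+\beta_D\le C(\alpha_D+\mu_D)$.

(ii) For each $\varepsilon>0$, if $r\ge C_\varepsilon a$, then $\beta_D\le\varepsilon\alpha_D+C_\varepsilon\mu_D$.

(iii) There is a power of two $k_0\ge2$ such that, if $u$ has a zero in each of the $k_0^p$ congruent subcubes of a cube $D$, then $\sup_D|u|\le C\alpha_D$.

*Proof.* The Poincaré and Sobolev inequalities give a polynomial $P$ of degree less than $m$ with $\sup_D|u-P|\le C\alpha_D$. Since $\sup_D|\nabla P|\le Cr^{-1}\sup_D|P|$, we have $|P|\ge\frac12\sup_D|P|$ on a subcube of side $cr$. For large $k_0$, that subcube contains a zero of $u$, which proves (iii). For large $C_0$, it contains a fixed fraction of the design points of $D$, which proves the supremum bound in (i).

Ehrling's inequality gives $\beta_D\le\varepsilon\alpha_D+C_\varepsilon r^{-p}\int_D|u|$, completing (i). Cut $D$ into boxes with sides in $[C_0a,2C_0a]$ and apply (i) to each. This yields $r^{-p}\int_D|u|\le C\{\mu_D+(a/r)^m\alpha_D\}$, and hence (ii). ∎

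Assumption A also gives
$$\sup_\Omega u-\inf_\Omega u\le CJ(u)^{1/2},\qquad\int_\Omega|\nabla^mu|^2\le J(u)\le C\|u\|_{H^m}^2.\tag{A.3}$$

### Proof of Lemma 2

Constants here may depend on $Z$. Let $e(r)$ be the left side of the conclusion divided by $nr^p$. Testing with $u=f$ gives
$$\lambda J(f)+\tau_0\sum_i|f_i|\le\sum_iz_i,\tag{A.4}$$
so $e(1)\le Z/\tau_0$.

Choose a smooth $0\le\varphi\le1$ that equals $1$ on $B(x,r/2)$, vanishes on $\Omega\setminus B(x,r)$, and satisfies $|\nabla^j\varphi|\le Cr^{-j}$. Write $\alpha,\beta,\mu$ for the quantities associated with $f$ on $B(x,r)$. Then
$$(h/r)^{2m}\alpha^2\le e(r),\qquad\mu\le Ce(r).$$
By Leibniz's rule, the integral terms of $J(f,\varphi f)$ sum to at least
$$\int_{B(x,r/2)}|\nabla^mf|^2-Cr^{p-2m}(\alpha+\beta)\beta.$$
By Lemma A.1(ii), $(\alpha+\beta)\beta\le\varepsilon\alpha^2+C_\varepsilon\mu^2$ when $r\ge C_\varepsilon a$.

The second penalty in Assumption A has one further term. There (A.4) gives $|f(1)-f(0)|\le Ch^{-2}$. The contribution of that term to $\lambda J(f,\varphi f)/(nr)$ is therefore, in absolute value, at most
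$$Ch^2(\alpha+\mu)/r\le C\{e(r)^{1/2}+(h/r)e(r)\}.$$

On the other hand, $\lambda J(f,\varphi f)\le Znr^p-\tau_0\sum_{B(x,r/2)}|f_i|$. Fixing $\varepsilon$ small, we obtain for $r\ge C'a$ that
$$e(r/2)\le C'\{1+e(r)^{1/2}\}+\Big(\frac14+\frac{C'h}r\Big)e(r)+C'(h/r)^{2m}e(r)^2.$$
Choose $M\ge Z/\tau_0$ with $C'(1+M^{1/2})\le M/4$, and then choose $C_1$ large. For $r\ge C_1\bar h$, $e(r)\le M$ then implies $e(r/2)\le M$. Induction from $r=1$ finishes the proof. ∎

We record how the lemma applies. If $\vartheta\in\partial\rho_\tau(y-t)$, convexity and subadditivity give
$$\vartheta t\le\rho_\tau(y)-\rho_\tau(y-t)\le|y|-\tau_0|t|.\tag{A.5}$$
Let each $z_i$ be either $|y_i|$ or $\mathbb E|y_i|$. For a large fixed $Z$, Chernoff's inequality shows that (6) fails with probability at most
$$Ce^{-cnr^p}\le Ce^{-c(r/\bar h)^p}.\tag{A.6}$$
It follows that, for every $k\ge1$,
$$\mathbb E\sup_{B(x,h)}|\hat f|^k\le C_k\qquad(a\le h\le1).\tag{A.7}$$
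Indeed, let $r_*$ be the smallest dyadic $r\in[C_1h,1]$ satisfying (6) with $z_i=|y_i|$. Lemmas 2 and A.1(i) bound the supremum by $C(r_*/h)^m$, and (A.6) bounds the tail of $r_*/h$. If there is no such $r$, then (A.3) and (A.4) give the bound $Ch^{-m}(1+n^{-1}\sum|y_i|)$. This last case requires either $h>1/C_1$ or an event of probability at most $Ce^{-cn}$.

### Proof of Lemma 3

We may assume that $r/\bar h$ exceeds a large constant. Let $I=\{i:x_i\in B\}$, and call the event in the lemma a *hole*.

*Step 1: A reference fit.* Condition on the responses outside $I$. Put $R_i(t)=\mathbb E\rho_\tau(y_i-t)$. Let $g$ minimize (1) with the $i$th loss replaced by $R_i(f_i)$ for $i\in I$. It exists by coercivity in the fitted values. Then $\lambda J(g,u)=\sum_i\theta_i^0u_i$, where
$$\theta_i^0=\tau-F_i(g_i)\quad(i\in I),\qquad\theta_i^0\in\partial\rho_\tau(y_i-g_i)\quad(i\notin I).$$
Put $\delta=\hat f-g$. Monotonicity of subgradients for $i\notin I$ gives
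$$\lambda J(\delta)\le\sum_{i\in I}(\theta_i-\theta_i^0)\delta_i.\tag{A.8}$$

By (A.5), Lemma 2 applies to $g$ at the center of $B$, with $z_i=\mathbb E|y_i|$ on $I$ and $z_i=|y_i|$ elsewhere. Condition (6) involves only the conditioning variables. By (A.6), we may assume that it holds.

Cut $B$ into $k=(r/\ell)^p$ dyadic cubes $D$ of side $\ell\in[C_0\bar h,2C_0\bar h)$, and put $\nu=n\ell^p$. For every $u$,
$$\max_{x_i\in D}|u_i|\le C\Big\{\Big(\frac\lambda\nu\int_D|\nabla^mu|^2\Big)^{1/2}+\mu_D(u)\Big\}.\tag{A.9}$$
For $h\ge a$ this is Lemma A.1(i). For $h<a$ it holds because $D$ contains boundedly many design points.

By Lemma 2, Markov's inequality over the cubes, and (A.9), at least $k/2$ cubes satisfy $\max_{x_i\in D}|g_i|\le C$. Call them *tame*.

*Step 2: A change of measure.* In a hole, the fit does not change if the $y_i$, $i\in I$, move without crossing their fitted values. Two open orthants with the same signs always intersect. By uniqueness, each sign vector that occurs therefore determines one fit. So the hole event is a disjoint union of open orthants in $\mathbb R^I$, each with its corner at the corresponding $\hat f_I$.

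Choose $\eta>0$ with $\omega_i'\ge2\eta$. Let $\tilde F_i$ be the distribution function with logit $\omega_i(t)-\eta(t-g_i)$. For one of the orthants, let $\Lambda$ be the log ratio of its probabilities under $\prod_I\tilde F_i$ and $\prod_IF_i$. The former probabilities sum to at most one, so
$$\Pr(\text{hole},\ \Lambda\ge t)\le e^{-t}.\tag{A.10}$$

Write $\Phi(t)=\log(1+e^t)$. The $i$th factor of the orthant has log probability $(\tau-\theta_i)\omega_i(\hat f_i)-\Phi(\omega_i(\hat f_i))$ under $F_i$. Its contribution to $\Lambda$ is therefore
$$\eta(\theta_i-\theta_i^0)\delta_i+\Big[\Phi(\omega_i(\hat f_i))-\Phi(\omega_i(\hat f_i)-\eta\delta_i)-\eta\delta_i\Phi'(\omega_i(g_i))\Big].$$
By the mean value theorem and $\omega_i'\ge2\eta$, the bracket is at least
$$\eta\delta_i\{\Phi'(\omega_i(g_i)+\eta\delta_i)-\Phi'(\omega_i(g_i))\}.$$
This is always nonnegative. In a tame cube $\omega_i(g_i)$ is bounded, so it is at least $c\chi(\delta_i)$. With (A.8),
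$$\Lambda\ge\eta\lambda J(\delta)+c\sum_{D\text{ tame}}\ \sum_{x_i\in D}\chi(\delta_i).\tag{A.11}$$

*Step 3: Many cubes contribute to $\Lambda$.* For tame $D$, take a rescaled smooth bump $0\le u_D\le1$, supported inside $D$ and equal to one on the concentric cube of half the side. Define
$$X_D=\sum_i\{F_i(g_i)-1(y_i<g_i)\}u_D(x_i),\qquad Y_D=\sum_{x_i\in D}1\{|y_i-g_i|\le c_3\nu^{-1/2}\}.$$
We have $\mathbb EX_D^2\ge c\nu$ and $\mathbb EX_D^4\le C\nu^2$. The Paley–Zygmund inequality gives $\Pr(|X_D|\ge2c_1\sqrt\nu)\ge2c_2$ for some $c_1,c_2>0$. Since $\mathbb EY_D\le Cc_3\sqrt\nu$, we can fix $c_3$ so that $\Pr(Y_D>c_1\sqrt\nu)\le c_2$.

Call $D$ *active* if $|X_D|\ge2c_1\sqrt\nu$ and $Y_D\le c_1\sqrt\nu$. Tame cubes are active independently, each with probability at least $c_2$.

Consider an active cube in a hole. If $\max_{x_i\in D}|\delta_i|>c_3\nu^{-1/2}$, then (A.9) and Jensen's inequality give
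$$\lambda\int_D|\nabla^m\delta|^2+\sum_{x_i\in D}\chi(\delta_i)\ge c.$$
Otherwise $\theta_i=\tau-1(y_i<g_i)$ in $D$, except at indices counted by $Y_D$. In that case
$$|\lambda J(\delta,u_D)|=\Big|\sum_i(\theta_i-\theta_i^0)u_D(x_i)\Big|\ge c_1\sqrt\nu.$$
The bumps have disjoint supports, so (A.3) gives $J(\sum b_Du_D)\le C\ell^{p-2m}\sum b_D^2$. Taking $b_D=J(\delta,u_D)$ and using Cauchy–Schwarz,
$$\nu^{-1}\sum_D\{\lambda J(\delta,u_D)\}^2\le C(h/\ell)^{2m}\lambda J(\delta)\le C\lambda J(\delta).$$

Combining the two cases with (A.11) shows that $\Lambda\ge c\,\#\{\text{active cubes}\}$ in a hole. By Chernoff's inequality, there are at least $c_2k/4$ active cubes, except with probability $e^{-ck}$. Now (A.10) bounds the conditional probability of a hole by $2e^{-ck}$. ∎

### Proof of Lemma 4

Condition on all responses except $y_i$. If $y_i>\hat f_i$, the same fit is optimal for every value of $y_i$ at or above $\hat f_i$. The same holds from below. Hence $\hat f_i$ is the projection of $y_i$ onto an interval $[t_-,t_+]$, possibly unbounded, that does not depend on $y_i$. For any finite $t_0$ in this interval,
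$$\hat f_i=t_0+\int_{t_0}^{t_+}1(y_i>t)\,dt-\int_{t_-}^{t_0}1(y_i<t)\,dt.$$
Thus, for a centered square-integrable function $\zeta$ of $y_i$, conditionally,
$$\mathbb E\zeta\hat f_i=\int_{t_-}^{t_+}\mathbb E\{\zeta1(y_i>t)\}\,dt.\tag{A.12}$$
For $\zeta=U_i$ the integrand is $F_i(1-F_i)=q_i/\omega_i'$. This proves the formula for $\Psi$.

The function $t\mapsto R_i(t)-\rho_\tau(y_i-t)$ has derivative $F_i(t)-1(y_i<t)$ and has mean zero at $t_0$. Integrating from $t_0$ to $\hat f_i$ and taking conditional expectations gives
$$\mathbb E\{R_i(\hat f_i)-\rho_\tau(y_i-\hat f_i)\}=\int_{t_-}^{t_+}F_i(1-F_i)=\mathbb EU_i\hat f_i.\tag{A.13}$$
We now remove the conditioning.

Extend $f^*$ and convolve it at scale $h$ with a smooth compactly supported kernel having enough vanishing moments. This gives $f^0$ with $\|f^0-f^*\|_\infty\le Ch^s$ and $\lambda J(f^0)\le Cnh^{2s}$. Assumption C gives
$$c\chi(t-f_i^*)\le R_i(t)-R_i(f_i^*)\le C(t-f_i^*)^2.$$
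Also $\chi(t+t')\le2\chi(t)+2\chi(t')$. Put $\delta=\hat f-f^0$. Comparing the objective at $\hat f$ and $f^0$ and using (A.13), we obtain
$$V:=\mathbb E\Big\{\lambda J(\delta)+\sum_i\chi(\delta_i)\Big\}\le C\{nh^{2s}+\Psi(h)\}.\tag{A.14}$$
All terms are finite by (A.4).

Tile $\Omega$ by dyadic cubes $D$ of side $\ell\ge C_0a$, and put $\nu=n\ell^p$. Let $\zeta_i$ be independent and centered, with bounded fourth moments. Give $H^m(D)$ the norm $(\sum_{j\le m}\alpha_{D,j}^2)^{1/2}$, and let $\xi_D$ be the dual norm of $u\mapsto\nu^{-1/2}\sum_{x_i\in D}\zeta_iu_i$. Point evaluations have bounded norm in this Hilbert space, so expanding the fourth power gives $\mathbb E\xi_D^4\le C$. By Lemma A.1(i), for all $u$,
$$\Big|\sum_i\zeta_iu_i\Big|\le C\sum_D\sqrt\nu\,\xi_D\{\alpha_D(u)+\mu_D(u)\}.\tag{A.15}$$

Take $\ell\asymp h$ and $u=\delta$. We have
$$\sum_D\nu\alpha_D^2\le C\lambda J(\delta),\qquad\sum_D\nu\chi(\mu_D)\le C\sum_i\chi(\delta_i),\qquad\mu_D^2\le\chi(\mu_D)(2+\mu_D).$$
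Young's inequality and (A.7) now give
$$\mathbb E\sum_i\zeta_i\hat f_i=\mathbb E\sum_i\zeta_i\delta_i\le\varepsilon V+C_\varepsilon\sum_D\mathbb E\xi_D^2(1+\mu_D)\le\varepsilon V+C_\varepsilon h^{-p}.\tag{A.16}$$
With $\zeta_i=U_i$ and small $\varepsilon$, (A.14) and (A.16) prove every bound except that on $|\mathcal E|$.

For that bound, take $\zeta_i=y_i-\mathbb Ey_i$. The integrand in (A.12) becomes
$$F_i(t)\{1-F_i(t)\}\{\mathbb E(y_i\mid y_i>t)-\mathbb E(y_i\mid y_i\le t)\}.$$
The last factor is at least $|t-\mathbb Ey_i|$, because both numbers lie between the two conditional means. It is also at least $c$, because $q_i$ is bounded. So it is at least $c(1+|t|)$, and the integrand is at least $cq_i(t)$. Hence $\mathbb E\zeta_i\hat f_i\ge c\Pr(i\in\mathcal E)$, and (A.16) applies. ∎

### Proof of Theorem 2

*Part (b).* First, $\kappa_i\le C(1+|y_i|)$. Indeed, if $y_i>\hat f_i$, then $\kappa_i=\omega_i'(\hat f_i)F_i(\hat f_i)$. For $\hat f_i\ge0$ use $\hat f_i<y_i$, and for $\hat f_i<0$ use the exponential lower tail of $F_i$. The other sign is symmetric.

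Let $h\ge1$. By (A.3) and $\sum\theta_i=0$, we have $\lambda J(\hat f)=\sum\theta_i\hat f_i\le CnJ(\hat f)^{1/2}$. Since $v$ has a zero, (4) and (A.3) give $\|v\|_\infty\le Cn/\lambda$. This proves the first bound.

Let $h\le1$. Call a dyadic cube *full* if each of its $k_0^p$ subcubes contains an elbow point. Starting from $\Omega$, split a cube whenever all its $2^p$ children are full. The process ends, and each terminal cube is full or is $\Omega$. Let $r_i$ be the side of the terminal cube containing $x_i$.

A full cube contains two design points. Its side $r$ is thus at least $ca$, and it contains at most $Cnr^p$ design points. By Lemma A.1(iii), or by (A.3) if $\Omega$ is terminal,
$$\sum_ir_i^{-2m}v_i^2\le CnJ(v)\le CnJ(\hat f).$$
A terminal cube of side $r$ contains a dyadic cube of side $r/(2k_0)$ with no elbow point. Lemma 3 and a union bound give $\Pr(r_i=r)\le Ce^{-c(r/\bar h)^p}$. Thus $\mathbb Er_i^k\le C_k\bar h^k$ for every $k\ge1$. Repeated use of Cauchy–Schwarz yields
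$$\begin{aligned}\iota(\lambda)&\le C\{n\,\mathbb EJ(\hat f)\}^{1/2}\Big\{\mathbb E\sum_{i\notin\mathcal E}(1+|y_i|)^2r_i^{2m}\Big\}^{1/2}\\&\le Cn\bar h^m\{\mathbb EJ(\hat f)\}^{1/2}\{\mathbb E(1-|\mathcal E|/n)\}^{1/4}.\end{aligned}\tag{A.17}$$
For $a\le h\le1$, Lemma 4 gives the second bound.

For $h\le a$, interpolation by disjoint bumps of width $ca$ shows that $\|Q\|\le Ca^{p-2m}$. Comparison with the interpolant of $y$ gives $J(\hat f)\le y^\top Qy$, so $\mathbb EJ(\hat f)\le Ca^{-2m}$. Moreover,
$$\tau_0^2(n-|\mathcal E|)\le\|\theta\|^2\le\lambda^2\|Q\|J(\hat f)\le C(h/a)^{4m}\|y\|^2.$$
Substitution in (A.17) gives the third bound.

*Part (a).* Integrate (b), using $d\lambda/\lambda=2m\,dh/h$ and $a^{-p}=n$. Each range contributes at most $Cn$. The lower bound follows from Lemma 1.

*Part (c).* For $a\le h\le n^{-1/(2s+p)}$ we have $nh^{2s}\le h^{-p}$. The upper bounds therefore follow from (b) and Lemma 4.

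Tile $\Omega$ by dyadic cubes whose side is comparable to a large fixed multiple of $h$. By Lemma 3 and (A.7), each contains, with probability at least $1/2$, an elbow point with $|y_i|\le C$. Together with Lemma 4, this gives
$$\mathbb E|\mathcal E_\lambda|\asymp\Psi(h)\asymp h^{-p}.$$
Fix $T_0$ so large that $\Psi(h/T_0)-\Psi(h)\ge h^{-p}$ whenever $h/T_0\ge a$ in this range. Put $T=T_0^{2m}$ and $\Delta=\hat f_{\lambda/T}-\hat f_\lambda$. Then
$$\mathbb E\sum_iU_i\Delta_i\ge h^{-p},\qquad\mathbb E\Big\{\lambda J(\Delta)+\sum_i\chi(\Delta_i)\Big\}\le Ch^{-p}.\tag{A.18}$$

Apply (A.15) to $u=\Delta$, with $\zeta_i=U_i$ and dyadic $\ell\in[\varepsilon h,2\varepsilon h)$. By Cauchy–Schwarz, the terms containing $\alpha_D$ have total expectation at most
$$C\ell^{-p/2}\{(\ell/h)^{2m}\lambda\,\mathbb EJ(\Delta)\}^{1/2}\le C\varepsilon^{m-p/2}h^{-p}.$$
Fix $\varepsilon$ so that this is at most $h^{-p}/2$, and set $C_*=\max(T_0,C_0/\varepsilon)$.

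Let $\bar{\mathbb E}$ denote expectation with $D$ also chosen uniformly from this tiling. Then $W=\sqrt\nu\,\xi_D\mu_D(\Delta)$ satisfies $\bar{\mathbb E}W\ge c$. Let $S$ be the larger of the suprema of $|\hat f_\lambda|$ and $|\hat f_{\lambda/T}|$ on $D$. We have
$$W\le\xi_D\{\nu\chi(\mu_D)\}^{1/2}(2+2S)^{1/2}.$$
The three factors are bounded in $L^4$, $L^2$ and $L^{12}$, respectively, the last two by (A.18) and (A.7). So $W$ is bounded in $L^{6/5}$. For a large constant $b$, the event $\{\xi_D\le b,\ S\le b\}$ therefore carries at least half of its mean. It follows that $\bar{\mathbb E}\{\sqrt\nu\,\mu_D1(S\le b)\}\ge c$.

Finally, $\kappa_i\ge q_i(\hat f_i)$, and $q_i\ge c$ on $[-b,b]$. By (5),
$$\mathbb EN([\lambda/T,\lambda])\ge\mathbb E\sum_i\big|F_i(\hat f_{\lambda/T}(x_i))-F_i(\hat f_\lambda(x_i))\big|\ge c\,\ell^{-p}\sqrt\nu\ge c\,(nh^{-p})^{1/2}.\qquad∎$$

### Proof of Corollary 1

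Take $\tau_k\to\tau$ with $n\tau_k$ not an integer. For large $k$, the quantiles at level $\tau_k$ are within $a^s$ of $f_i^*$. The proofs above use the quantiles only through their boundedness and their approximation by $f^0$ to within $Ch^s$ for $h\ge a$. Hence the corresponding counts satisfy $\mathbb EN_k\le Cn$, uniformly in large $k$.

The vector $\theta(\lambda)=\lambda Q\hat f$ is unique even when the intercept is not. Compactness therefore gives $\theta^{(k)}(\lambda)\to\theta(\lambda)$ for each $\lambda$.

Surround any finite set of event points of $\theta$ by disjoint intervals. A pointwise limit of affine maps is affine. So for large $k$, each interval contains an event point of $\theta^{(k)}$. Thus $N\le\liminf N_k$, and Fatou's lemma completes the proof. ∎
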